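# Extending Spanning Trees: A Short Proof of Hypertree Structure

Claude

*Autonomous unpublished manuscript*

**Abstract:** Borgelt and Kruse showed that if an acyclic set of edges is added to a tree, each joining two nodes with a common neighbor in the tree, then the result has hypertree structure and no clique with more than three nodes. We derive both conclusions from one short argument, which applies the fact that a forest with an edge has two leaves. It needs no enumeration of trees, no case distinction, and no analysis of paths.

**Keywords:** Graphical Model, Spanning Tree, Hypertree Structure, Triangulated Graph

## 1 Introduction

Exact inference in a graphical model is usually carried out in a join tree, at a cost governed by the size of the cliques [10]. When such a model is learned from data, it is therefore useful to know in advance that a join tree exists and that its cliques are small. The optimum weight spanning trees of Chow and Liu [5] offer this guarantee, but may fit the data poorly. Borgelt and Kruse [3] improve the fit by adding edges according to two rules, and they prove that these rules yield a graph with hypertree structure and cliques of at most three nodes.

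Their proof, which is the only one of this theorem known to us, has two separate parts. The cliques are handled by inspecting the trees on four nodes. The cycles are handled by choosing a node at which a tree edge meets an added edge and distinguishing two cases, one of which requires an argument about all paths that bypass this node.

In this paper we replace both parts by a single step: we find a node that has exactly two neighbors in the node set under study, these two being adjacent. Neither a clique nor a chordless cycle with more than three nodes contains such a node.

## 2 Spanning Trees and Hypertree Structure

All graphs are finite, simple, and undirected. A *clique* is a set of pairwise adjacent nodes, and a *chord* of a cycle is an edge between two nodes that are not consecutive on it. A graph is *triangulated* if it has no chordless cycle with more than three nodes. A *leaf* is a node with exactly one neighbor. A forest with an edge has at least two leaves, namely the ends of a longest path.

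A connected graph has *hypertree structure* if its maximal cliques can be listed so that, for each clique after the first, its intersection with the union of the earlier ones lies in one of them (the *running intersection property*). It is standard that a connected graph has hypertree structure if and only if it is triangulated [10]. As in [3], it is the latter property that we verify. A remark after the proof shows how to do without this equivalence.

Let $T$ be a tree and let $G$ result from it by adding edges. We speak of *tree edges* and *added edges*. "Neighbor" refers to $G$ and "tree neighbor" to $T$. The rules of [3] are:

1. The ends of every added edge have a common tree neighbor.
2. No cycle consists of added edges only.

Related graphs have been studied under other names. Rule 1 says that $T$ is a *tree 2-spanner* of $G$, a notion investigated by Cai and Corneil [4]. It also corresponds to the proximity condition for the second tree of a *regular vine* [2], and Kovács and Szántai [9] describe truncated vines as special join trees. To reach the theorem by that route, one would have to complete the added edges to a tree on the edges of $T$ and then establish the join tree property of the resulting triples.

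Closest to our argument is the theory of powers of trees. If *all* edges permitted by rule 1 are added, the result is the square of $T$, which is known to be triangulated [8, 1]. The familiar reason is that the neighbors of a deepest node form a clique, and we borrow the idea of looking at a deepest node from there. It does not suffice on its own, because in $G$ some edges between these neighbors may be missing. We therefore use rule 2 to choose among this node and its siblings. The device of finding two candidates, so that an unwanted one can be discarded, is also classical; it is familiar from Dirac's theorem on simplicial nodes [6]. None of the results on spanners, vines, powers, or simplicial nodes is assumed below.

## 3 Extending Spanning Trees

**Theorem** (Borgelt and Kruse [3])**:** Every graph $G$ that is obtained from a tree in accordance with rules 1 and 2 has hypertree structure, and none of its cliques has more than three nodes.

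**Proof:** Let $S$ be a non-empty set of nodes, each of which has at least two neighbors in $S$. We show that *some node of $S$ has exactly two neighbors in $S$, and these are adjacent.* This excludes both cliques and chordless cycles with more than three nodes.

Root the tree anywhere. Let $D$ be a deepest node of $S$, let $P$ be its parent, and let $N$ be the set of tree neighbors of $P$ that lie in $S$. No node of $S$ is deeper than a child of $P$, so by rule 1 a neighbor in $S$ of such a child is its parent, its grandparent, or a sibling. Hence

$$\text{every neighbor in } S \text{ of a child of } P \text{ belongs to } N\cup\{P\}. \tag{$*$}$$

In particular, $D\in N$ has a neighbor in $N$. Since a tree has no triangle, all edges within $N$ are added edges. By rule 2, $N$ thus induces a forest with an edge, and this forest has two leaves. At most one of them is the parent of $P$, so one of them, $A$, is a child of $P$. Now $A$ has at least two neighbors in $S$, and by $(*)$ they can only be $P$ and its single neighbor in $N$. These two are adjacent by the definition of $N$. □

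We remark that the running intersection property can be read off directly, by the usual elimination procedure (cf. [7]). Every non-empty node set contains a node whose neighbors in the set form a clique: either a node with fewer than two such neighbors or the node $A$ found above. Remove such nodes from $G$ one at a time until a single node remains. Then put them back in reverse order, keeping a list of the maximal cliques. When a node $X$ returns with neighbor set $K$, the only new maximal clique is $K\cup\{X\}$, and only $K$ can cease to be maximal. If $K$ is on the list, replace it by $K\cup\{X\}$, which changes no intersection. Otherwise append $K\cup\{X\}$. It meets the union of the earlier cliques in the clique $K$, which lies in one of them. So the list has the running intersection property throughout.

## 4 Larger Cliques

Borgelt and Kruse [3] ask for conditions that make the bound on the clique size a parameter. For extensions that obey rule 1, our argument gives an exact condition. The reason is that $(*)$ needs only rule 1 and holds for every set $S$ of at least two nodes, while rule 2 served only to show that $N$ induces a forest.

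**Proposition:** Let $G$ be obtained from a tree with at least two nodes in accordance with rule 1, and let $F$ be the graph consisting of all nodes and the added edges. Then $G$ has hypertree structure if and only if $F$ is triangulated. A largest clique of $G$ has exactly one node more than a largest clique of $F$.

**Proof:** Root the tree, and for a set $S$ of at least two nodes define $D$, $P$, and $N$ as before. We begin with the cliques. If $S$ is a clique of $G$, then $(*)$, applied to $D$, gives $S\subseteq N\cup\{P\}$, and $N$ is a clique of $F$. If $S$ is even a clique of $F$, then $P\notin S$, because $(D,P)$ is a tree edge. Hence $S=N$, and $S\cup\{P\}$ is a larger clique of $G$. This proves the claim about cliques if $F$ has an edge. Otherwise the two sizes are 2 and 1.

Added edges preserve the parity of the depth and tree edges change it. So a chordless cycle of $F$ remains chordless in $G$, and $F$ is triangulated if $G$ is. Conversely, let $F$ be triangulated and suppose that $S$ is the node set of a chordless cycle of $G$ with more than three nodes. Then $N\neq S$, since otherwise the cycle would lie in $F$. As a proper subset of a chordless cycle, $N$ induces a forest. The proof of the theorem now yields a node whose two neighbors on the cycle are adjacent, a contradiction. □

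The last implication can also be extracted from the cycle argument in [3].

## 5 Conclusions and Future Work

Both guarantees of the Borgelt–Kruse extension follow from choosing one leaf in one forest. The same choice supplies an elimination order. It also shows that, under rule 1 and for $k\geq 2$, hypertree structure with cliques of at most $k$ nodes is obtained exactly when the added edges form a triangulated graph with cliques of at most $k-1$ nodes. These statements concern only the structure of the graph. Whether the additional freedom for $k>3$ leads to better learned models remains to be tested on data.
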